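# Dynamic Pricing with Model Misspecification: A Second-Moment Proof of the Random Price Shock Regret Bound

Claude

*Autonomous unpublished manuscript*

Nambiar, Simchi-Levi and Wang (2019) show that their random price shock (RPS) algorithm has regret $O\big(\frac{m+1}{\lambda_{\min}(M)}\sqrt T\big)$ against the best linear approximation of a misspecified demand model. Here $m$ is the number of features and $M$ is their second-moment matrix. We give a short, self-contained proof that uses only the Cauchy–Schwarz inequality and the additivity of variances. It needs no concentration inequality, no division into good and bad events, and no inverse of the sample design matrix. The same argument replaces $\lambda_{\min}(M)$ by its square root, and shows that the leading $\sqrt T$ term depends on neither $m$ nor $M$.

*Key words*: dynamic pricing; model misspecification; endogeneity; least squares; regret

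## 1. Introduction

A seller who fits a linear model to demand that is nonlinear in the features will set prices that are correlated with her own prediction errors. Ordinary least squares then misjudges the price sensitivity. The RPS algorithm of Nambiar, Simchi-Levi and Wang (2019), henceforth NSW, corrects this by adding a small random shock to each price and using the shock as an instrument. Their main result (their Theorem 1) is a regret bound of order $\sqrt T$.

Most of the work in their proof concerns the sample design matrix, which can be nearly singular. They define an event on which its inverse is controlled, and bound the probability of the complement with the matrix Bernstein inequality (Tropp 2012) and Weyl's inequality. They then carry this event through separate estimates for the numerator and the denominator of the greedy price. We show that all of these steps can be dropped.

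### 1.1. Overview

The proof rests on two observations. First, the coefficients of the greedy *price* themselves satisfy a system of normal equations, so there is no ratio to analyze. Second, prices are bounded, so the regret depends on the error $v$ in these coefficients only through $\min\{\|v\|,p_{\max}\}$. This capped error satisfies a linear inequality on every sample path, even when the design is singular. It then suffices to compute the second moment of each term.

Sections 2 and 3 state the model, the algorithm and the theorem. Appendix A explains how regret must be read when the price bounds depend on the current noise. Appendix B contains the whole proof.

### 1.2. Background and Literature Review

The closest work is NSW, and we know of no other proof of their theorem. We keep several of its ingredients, all proved again below: normalizing the features by $M^{-1/2}$, the orthogonality of the misspecification error to affine prices, and the variance calculations for the slope estimate and the regression errors.

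Later papers study perturbed prices in other models. Walton and Zhang (2020) obtain $O(\sqrt T\log T)$ regret for correctly specified generalized linear demand through a lower bound on the design's smallest eigenvalue. Bu et al. (2022) learn a smooth feature effect nonparametrically. Like them, we write revenue loss as a squared distance to the true optimal price. Chai et al. (2024) obtain dimension-free $\sqrt T$ regret, up to logarithmic factors and for long horizons, with a three-stage policy under correctly specified linear demand.

Our main tool is a deterministic inequality for least squares. Kuchibhotla et al. (2019, Theorem 2.1) show that $Gv=g$ implies $\|v\|\le\|g\|/(1-\|G-I\|_{\rm op})_+$. Our Lemma 1 rearranges this inequality so that it stays finite for singular $G$, and adds a term for bounded errors in the responses. Capping the error is similar in spirit to the convexity argument of van de Geer (2007). That truncation protects least squares from a bad design is also well known (Györfi et al. 2002, Mourtada et al. 2021). Those two analyses assume IID observations, whereas the responses here contain adaptively chosen prices. Our proof invokes none of these results.

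**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random scalar, vector or matrix $X$, let $\|X\|_{L^2}=(\mathrm E\|X\|^2)^{1/2}$. The point of an interval $S$ nearest to $y$ is $\mathrm{Proj}(y,S)$.

## 2. Model

The setting is that of NSW. In period $t=1,\dots,T$, the seller sees features $x_t\in[-1,1]^m$ and a price range $[\underline p_t,\bar p_t]\subseteq[0,p_{\max}]$ of length at least $\delta>0$. She picks a price $p_t$ in this range and observes the demand
$$d_t=bp_t+f(x_t)+\epsilon_t .$$
She knows neither $f$ nor $b$, but knows that $b\in B=[-\bar b,-\underline b]$, where $\underline b>0$. The true optimal price $\tilde p_t=-f(x_t)/(2b)$ lies in $[\underline p_t,\bar p_t]$.

Let $\mathcal H_t$ be the history through period $t$. The features are identically distributed, $x_t$ is independent of $\mathcal H_{t-1}$, and
$$\mathrm E[\epsilon_t\mid\mathcal H_{t-1},x_t]=0,\qquad \mathrm E[\epsilon_t^2]\le\sigma^2 .$$
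The noise distribution may change over time. The price range may depend arbitrarily on $\mathcal H_{t-1}$, $x_t$ and $\epsilon_t$.

With $\tilde x_t=(1,x_t^\top)^\top$, the matrix $M=\mathrm E[\tilde x_t\tilde x_t^\top]$ is assumed positive definite. Since $M_{11}=1$, we have $\lambda_{\min}(M)\le1$.

## 3. Random Price Shock Algorithm

The algorithm estimates $b$ from the shocks alone, and fits the rest of the demand by an affine function of the features.

> **Algorithm 1** (RPS algorithm of NSW). Start from $\hat a_1=0$, $\hat b_1=-\bar b$, $\hat c_1=0$. In period $t$, with $\delta_t=\frac\delta2t^{-1/4}$:
>
> 1. Compute $p^u_{g,t}=-\dfrac{\hat a_t+\hat c_t^\top x_t}{2\hat b_t}$ and $p_{g,t}=\mathrm{Proj}\big(p^u_{g,t},[\underline p_t+\delta_t,\bar p_t-\delta_t]\big)$.
> 2. Draw $\Delta p_t=\pm\delta_t$ with a fair coin, charge $p_t=p_{g,t}+\Delta p_t$, and observe $d_t$.
> 3. Set $\hat b_{t+1}=\mathrm{Proj}\Big(\sum_{s\le t}\Delta p_sd_s\Big/\sum_{s\le t}\Delta p_s^2,\ B\Big)$.
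> 4. Let $(\hat a_{t+1},\hat c_{t+1})$ minimize $\sum_{s\le t}(d_s-\hat b_{t+1}p_s-\alpha-\gamma^\top x_s)^2$ over $(\alpha,\gamma)$.

The coin is independent of $(\mathcal H_{t-1},x_t,\epsilon_t,\underline p_t,\bar p_t)$. If the minimizer in step 4 is not unique, any $\mathcal H_t$-measurable choice is allowed.

### 3.1. Performance Metric

Let $(a,c)$ minimize $\mathrm E[(f(x_t)-a-c^\top x_t)^2]$. The benchmark charges the optimal price of this best linear model, $p_t^*=-(a+c^\top x_t)/(2b)$. The mean revenue at price $p$ is
$$R_t(p)=p\,(bp+f(x_t))=|b|\,\tilde p_t^2-|b|\,(p-\tilde p_t)^2, \tag{1}$$
and the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathrm E\big[R_t(p_t^*)-R_t(p_t)\big]. \tag{2}$$

NSW write revenue with the additional term $p\,\epsilon_t$, which their proof treats as having mean zero. That version equals (2) whenever the noise remains centered given the price range as well. Without this condition it can grow like $T^{3/4}$ (Appendix A). Thus (2) is the reading under which their theorem holds for all the price ranges they allow.

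### 3.2. An Upper Bound on Regret

Define
$$L=\frac{p_{\max}(2\bar b\,p_{\max}+\sigma)}{\underline b\,\delta},\qquad K=\frac{(m+1)^2}{\lambda_{\min}(M)} .$$

**Theorem 1.** *For every $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le\bar bL^2\Big(17\sqrt T+2\min\big\{2\sqrt{KT},\ K(1+\log T)\big\}\Big). \tag{3}$$
*In particular,*
$$\mathrm{Regret}(T)\le21\,\bar bL^2\,\frac{m+1}{\sqrt{\lambda_{\min}(M)}}\sqrt T\le21\,\bar bL^2\,\frac{m+1}{\lambda_{\min}(M)}\sqrt T. \tag{4}$$

The proof in Appendix B has three steps. We bound the regret of a period by the shock variance and the capped error of the greedy price. We bound the capped error on every sample path using the normal equations. Finally, we take second moments.

**Remark 1** (Comparison with the upper bound in NSW). The last expression in (4) is the bound in their Theorem 1. Our constant involves only $\underline b,\bar b,\sigma,p_{\max}$ and $\delta$, all of which appear in their explicit bound (their Eq (21)). No bounds on $a$ or $c$ are needed.

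**Remark 2** (Dependence on the dimension). NSW leave open the gap in $m$ between their upper bound and their $\Omega(\sqrt T)$ lower bound. By (3), $\limsup_{T\to\infty}\mathrm{Regret}(T)/\sqrt T\le17\bar bL^2$ for every $m$ and $M$. So there is no such gap in the leading term. We do not claim that the coefficient of $\log T$ is optimal.

## 4. Conclusion

The regret guarantee for RPS follows from one deterministic inequality and a few variance calculations. Once the estimation error is capped at the largest feasible price, a poor design matrix costs only a multiple of its mean squared deviation from the population matrix. Its tail behavior never enters.

## References

Bu, J., Simchi-Levi, D., and Wang, C. (2022). Context-based dynamic pricing with partially linear demand model. *Advances in Neural Information Processing Systems*, 35.

Chai, J., Duan, Y., Fan, J., and Wang, K. (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

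Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kuchibhotla, A. K., Brown, L. D., Buja, A., and Cai, J. (2019). All of linear regression. arXiv:1910.06386.

Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Nambiar, M., Simchi-Levi, D., and Wang, H. (2019). Dynamic learning and pricing with model misspecification. *Management Science*, 65(11):4980–5000.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

van de Geer, S. A. (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes–Monograph Series*, 55:121–134.

Walton, N. and Zhang, Y. (2020). Perturbed pricing. arXiv:2010.12300.

## Appendix

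## A. Regret with the Noise Term Included

This section is not used in the proof. Define $\mathrm{Regret}'(T)$ as in (2), with $R_t(p)+p\,\epsilon_t$ in place of $R_t(p)$. Since $\mathrm E[p_t^*\epsilon_t]=\mathrm E[\Delta p_t\epsilon_t]=0$,
$$\mathrm{Regret}'(T)=\mathrm{Regret}(T)-\sum_{t=1}^T\mathrm E[p_{g,t}\,\epsilon_t].$$
If $\mathrm E[\epsilon_t\mid\mathcal H_{t-1},x_t,\underline p_t,\bar p_t]=0$, the sum vanishes and Theorem 1 holds for $\mathrm{Regret}'$ too.

Without this condition, a $\sqrt T$ bound on $\mathrm{Regret}'$ can fail. Take $b=-1$, $f\equiv2$ and $\delta=1$, so that $p_t^*=\tilde p_t=1$ and $\mathrm{Regret}(T)\ge0$. Let the $\epsilon_t$ be independent fair signs. Let the price range be $[0,1]$ when $\epsilon_t=1$ and $[1,2]$ when $\epsilon_t=-1$. Then $(1-p_{g,t})\epsilon_t\ge\delta_t$ always, so $\mathrm{Regret}'(T)\ge\sum_t\delta_t\ge T^{3/4}/2$.

## B. Proofs for Theoretical Analysis

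**Notation.** Write $P=p_{\max}$, $u_t=M^{-1/2}\tilde x_t$ and $r_t=\tilde p_t-p_t^*$. By definition, $p_t^*$ is the $L^2$ projection of $\tilde p_t\in[0,P]$ onto the affine functions of $x_t$. Hence
$$\mathrm E[u_tu_t^\top]=I,\qquad \mathrm E[r_tu_t]=0,\qquad \mathrm E[r_t^2]\le P^2. \tag{5}$$
The greedy and benchmark prices are both affine in the features. So there is an $\mathcal H_{t-1}$-measurable vector $v_t$ such that
$$-\frac{\hat a_t+\hat c_t^\top x_s}{2\hat b_t}=p_s^*+u_s^\top v_t\quad\text{for all }s. \tag{6}$$
The capped error is $\rho_t=\min\{\|v_t\|,P\}$. Since $\delta\le P$, we have $L\ge2P+\sigma/\underline b$.

### B.1. Proof of Theorem 1

**Step 1: From regret to the capped error.** By (1), and because the shock is an independent fair sign times $\delta_t$,
$$\mathrm E[R_t(p_t^*)-R_t(p_t)]=|b|\Big(\delta_t^2+\mathrm E\big[(p_{g,t}-\tilde p_t)^2-r_t^2\big]\Big).$$
The projection can raise a price only to $\underline p_t+\delta_t\le\tilde p_t+\delta_t$, and lower it only to $\bar p_t-\delta_t\ge\tilde p_t-\delta_t$. Therefore
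$$(p_{g,t}-\tilde p_t)^2\le\max\big\{\delta_t^2,(p^u_{g,t}-\tilde p_t)^2\big\}\le\delta_t^2+(u_t^\top v_t-r_t)^2 .$$
As $x_t$ is independent of $\mathcal H_{t-1}$, (5) gives
$$\mathrm E\big[(p_{g,t}-\tilde p_t)^2-r_t^2\mid\mathcal H_{t-1}\big]\le\delta_t^2+\|v_t\|^2 .$$
The left side is also at most $P^2$, because $p_{g,t},\tilde p_t\in[0,P]$. Hence
$$\mathrm{Regret}(T)\le\bar b\sum_{t=1}^T\big(2\delta_t^2+\mathrm E[\rho_t^2]\big). \tag{7}$$

**Step 2: The normal equations.** Fix $t=n+1\ge2$. Sums over $s$ run from $1$ to $n$. Using (6) and $d_s=b(p_s-2\tilde p_s)+\epsilon_s$, we write the rescaled regression residuals as
$$\frac{d_s-\hat b_tp_s-\hat a_t-\hat c_t^\top x_s}{2\hat b_t}=u_s^\top v_t-r_s+\frac{\epsilon_s}{2\hat b_t}-\zeta_s,\qquad \zeta_s=\frac{(\hat b_t-b)(p_s-2\tilde p_s)}{2\hat b_t}.$$
Since $|p_s-2\tilde p_s|\le2P$, we have $|\zeta_s|\le Z:=P|\hat b_t-b|/\underline b$.

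Least squares residuals are orthogonal to the regressors. Multiplying by $u_s$ and averaging therefore gives
$$Gv_t=g+\frac1n\sum_s\zeta_su_s,\qquad\text{where}\quad G=\frac1n\sum_su_su_s^\top,\quad g=\frac1n\sum_sr_su_s-\frac1{2\hat b_t}\cdot\frac1n\sum_s\epsilon_su_s .$$
By Lemma 1 below, on every sample path,
$$\rho_t\le Z+\|g\|+P\|G-I\|. \tag{8}$$

**Step 3: Second moments.** Martingale differences $\xi_s$ are orthogonal, so $\mathrm E\|\sum_s\xi_s\|^2=\sum_s\mathrm E\|\xi_s\|^2$. We apply this to each term of (8).

Projection onto $B$ cannot increase the distance to $b$. Thus
$$|\hat b_t-b|\le\frac{\big|\sum_s\Delta p_s\,w_s\big|}{\sum_s\delta_s^2},\qquad w_s=d_s-b\Delta p_s=b(p_{g,s}-2\tilde p_s)+\epsilon_s .$$
The shock $\Delta p_s$ is independent of $(\mathcal H_{s-1},w_s)$. So the $\Delta p_sw_s$ are martingale differences, with second moments at most $\delta_s^2(2\bar bP+\sigma)^2$. Since $\sum_s\delta_s^2\ge n\delta_n^2=\delta^2\sqrt n/4$,
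$$\|Z\|_{L^2}\le\frac P{\underline b}\cdot\frac{2\bar bP+\sigma}{(\sum_s\delta_s^2)^{1/2}}\le2Ln^{-1/4}.$$

Next, $\|u_s\|^2\le(m+1)/\lambda_{\min}(M)\le K$ and $\mathrm E\|u_s\|^2=m+1$. It follows that $\mathrm E\|u_su_s^\top-I\|^2\le\mathrm E\|u_s\|^4\le K$. By (5) and the assumptions on the noise, the sequences $r_su_s$, $\epsilon_su_s$ and $u_su_s^\top-I$ are martingale differences. Their second moments are at most $P^2K$, $\sigma^2K$ and $K$, respectively. As $|\hat b_t|\ge\underline b$ on every path,
$$\|g\|_{L^2}+P\|G-I\|_{L^2}\le\Big(P+\frac\sigma{2\underline b}+P\Big)\sqrt{K/n}\le L\sqrt{K/n}.$$

By (8), $\|\rho_t\|_{L^2}\le2Ln^{-1/4}+L\sqrt{K/n}$. We also have $\rho_t\le P\le L$, so
$$\mathrm E[\rho_{n+1}^2]\le L^2\big(8n^{-1/2}+2\min\{1,K/n\}\big).$$

Insert this in (7) and use $\sum_{n\le T}n^{-1/2}\le2\sqrt T$. The remaining terms satisfy $\rho_1^2+\sum_t2\delta_t^2\le P^2+\delta^2\sqrt T\le L^2\sqrt T$. Thus
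$$\mathrm{Regret}(T)\le\bar bL^2\Big(17\sqrt T+2\sum_{n=1}^T\min\{1,K/n\}\Big).$$
Bounding the minimum by $\sqrt{K/n}$ or by $K/n$ gives (3). Then (4) follows from $K\ge1$ and $\lambda_{\min}(M)\le1$. $\square$

### B.2. Lemma

**Lemma 1 (Bound on the capped error).** *Let $u_1,\dots,u_n,v,g$ be vectors, let $|\zeta_s|\le Z$ for all $s$, and let $G=\frac1n\sum_su_su_s^\top$. If $Gv=g+\frac1n\sum_s\zeta_su_s$, then for every $P>0$,*
$$\min\{\|v\|,P\}\le Z+\|g\|+P\|G-I\| .$$

*Proof.* Assume $v\ne0$. Put $\rho=\min\{\|v\|,P\}$, $e=v/\|v\|$ and $\mu=e^\top Ge=\frac1n\sum_s(e^\top u_s)^2$. Take the inner product of the hypothesis with $e$. By the Cauchy–Schwarz inequality,
$$\mu\rho\le\mu\|v\|\le\|g\|+Z\sqrt\mu .$$
If $\mu\ge1$, divide by $\mu$ to get $\rho\le\|g\|+Z$. If $\mu<1$, add the inequality $(1-\mu)\rho\le P\,e^\top(I-G)e\le P\|G-I\|$. $\square$
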